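\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Landscape analysis for shallow neural networks:\\
critical points for smooth target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the true loss of networks with one hidden layer and ReLU or leaky ReLU activation when the target is a smooth function of one variable.
For a generic target, we prove that all local minima of small loss are asymptotically optimal for their number of kinks if and only if the target is \emph{tame}. For ReLU, this means monotone and either convex or concave.
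For tame targets, we classify the critical points of small loss and index by marked binary words.
Up to symmetry, ReLU networks of large width $N$ have exactly $2^{N-1}$ local minima with $N$ kinks and small loss, and each negative eigenvalue of the Hessian costs asymptotically as much as one neuron.
For an open set of targets, the classification covers all critical points at every width.
For generic targets that are not tame, ReLU networks of every large width $N$ have local minima with at least $N-1$ kinks whose loss stays bounded away from zero.
\end{abstract}

\section{Introduction}

Gradient-based training can only be understood if one knows where it may come to rest.
Landscape analysis therefore asks how many critical points the loss of a neural network has, of which type they are, and how good they are.
An influential answer was proposed in \cite{Cho,Dau}: there are exponentially many local minima, their losses lie in a narrow band above the optimum, and the Morse index of a critical point grows with its loss.
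The evidence given there consists of experiments and an analogy with spin glasses.

Cheridito, Jentzen, and Rossmannek \cite{CJR} kept the network model intact and specialized the target instead.
They classified all critical points of the true loss of shallow networks for affine targets on an interval and found that every non-global local minimum is due to dead neurons.
They regarded this as a first step towards general targets.
The classification has since been carried over to the cubic activation \cite{IMS}, still for affine targets.
For other targets, the known results mostly construct particular local minima.
These arise from affine pieces of the activation \cite{CK} or by embedding smaller networks \cite{JR}, and a Lipschitz target can have uncountably many of them with different realizations \cite{IJKR}.
For a single neuron and a piecewise polynomial target, there are finitely many critical realizations \cite{IJKR}.
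Recently, Huang, Pang, Wang, and Lin \cite{HPWL} constructed a polynomial target in three variables with uniformly suboptimal local minima that have any prescribed number of distinct break planes.
They also obtain exponentially many components of local minima, by distributing duplicate neurons over these planes.

In this article, we treat generic smooth targets on an interval.
A network can always waste neurons, so the natural form of the conclusion of \cite{CJR} is that a local minimum should be nearly optimal for the number of kinks it actually has.
We determine the targets for which this is true at small loss (Corollary~\ref{CorDich}) and call them tame.
For ReLU, they are the targets with $g'g''\ne0$ everywhere.
A leak in the activation, which improves the landscape for affine targets, makes this class smaller.

For tame targets, the picture of \cite{Cho,Dau} holds in an exact form (Theorem~\ref{ThmTame}).
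The low-lying critical points with $N$ neurons and $N$ kinks correspond bijectively to marked binary words, from which the index can be read off.
For ReLU, exactly $2^{N-1}$ of them are local minima, all with different realizations, and those of index $k$ have loss
\[
\frac{1}{720\,(N-k)^4}\Big(\int_0^1|g''|^{2/5}\Big)^5\Big(1+O\Big(\frac{(k+1)^2}{N^2}\Big)\Big).
\]
For an open set of targets, which contains $x+\eps x^2$ for small $\eps>0$, no restriction on the loss, the index, or the width is needed (Theorem~\ref{ThmAll}).
The number of critical realizations then has order $2.2469\ldots^N$, whereas it is linear in $N$ for affine targets.
In the opposite direction, neurons cannot be moved across an inflection point or, for ReLU, an extremum of the target by local descent.
Every allocation of sufficiently many neurons to the resulting intervals is realized by a local minimum (Theorem~\ref{ThmWild}).
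As in \cite{CJR}, the input is one-dimensional and uniformly distributed.

Several tools come from the theory of free-knot splines.
The optimal asymptotic error is due to Barrow and Smith \cite{BS}.
Barrow, Chui, Smith, and Ward \cite{BCSW} used a degree argument to prove uniqueness of the best spline with many knots for a smooth target with $g''>0$.
Our deformation argument follows their idea, and our statements on what we call free critical points are a version of their theorem.
That a jump is never optimal goes back to \cite{CSW}.
However, a network with $N$ neurons and $N$ kinks is not a free-knot spline, since its slopes obey a linear constraint that depends on the orientations of the neurons (see also \cite{DK}).
This constraint produces the exponentially many critical points, and analyzing it is the main work.

Section~\ref{SecMain} introduces the notation and states the results.
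The two classification theorems are proved in Section~\ref{SecTame}.
Section~\ref{SecWild} deals with targets that are not tame.

\section{Classification for smooth target functions}\label{SecMain}

\subsection{Notation and description of the problem}

Fix $\gamma\in[0,1)$ and a target $g\in C^\infty([0,1])$ whose second derivative $\kappa=g''$ has finitely many zeros.
A network $\phi=(w,b,v,c)\in\R^{3N+1}$ of width $N$ has realization and loss
\[
f_\phi(x)=c+\sum_{j=1}^Nv_j\max\{w_jx+b_j,\gamma(w_jx+b_j)\},\qquad
\Loss(\phi)=\int_0^1(f_\phi-g)^2\,dx .
\]
The ReLU case is $\gamma=0$.
A \emph{kink} is a point of $(0,1)$ at which the slope jumps. It is \emph{convex} or \emph{concave} according to the sign of the jump.
For an interval $J$, put $Y(J)=\int_J|\kappa|^{2/5}$, and let
\[
Y=Y([0,1]),\qquad \Lambda(n)=\frac{Y^5}{720\,n^4}.
\]
By \cite{BS}, the least loss of a continuous piecewise affine function with $n$ kinks is $(1+o(1))\Lambda(n)$.

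A neuron with $w_j\ne0$ contributes $s_j\psi_{q_j,\omega_j}$ to the realization, where
\[
\psi_{q,\omega}(x)=(q-x)_++\omega(x-q).
\]
Here $q_j=-b_j/w_j$ is its \emph{breakpoint}, $s_j=(1-\gamma)v_j|w_j|$ is its jump in slope, and its \emph{level} $\omega_j$ is
\[
\omega^+=\frac1{1-\gamma}\quad\text{if }w_j>0,\qquad \omega^-=\frac{-\gamma}{1-\gamma}\quad\text{if }w_j<0 .
\]
Every continuous piecewise affine function with $n$ kinks is realized by a \emph{standard network} of width $n+1$, whose neurons have level $\omega^+$ and breakpoints at the kinks and at $-1$.
All networks close to it realize functions with $n$ nearby kinks and nearby slopes.

By dominated convergence, $\Loss$ is continuously differentiable in $c$ and in the coordinates of neurons with $w_j\neq0$.

\begin{definition}
A network is a critical point if the partial derivatives of $\Loss$ with respect to these coordinates vanish.
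\end{definition}

This includes all local minima and all critical points in the sense of \cite{CJR}.

\subsection{Regular and free critical points}

We call a network of width $N$ \emph{regular} if its realization has $N$ kinks, and we identify regular networks that differ by permuting or positively rescaling neurons.
A regular network is then described by its \emph{word} $\omega=(\omega_1,\dots,\omega_N)\in\{\omega^-,\omega^+\}^N$ and the coordinates $(c,s,q)\in\R^{2N+1}$, where $0<q_1<\dots<q_N<1$.
The loss is smooth in these coordinates.
Nondegeneracy and the \emph{index}, that is, the number of negative eigenvalues of the Hessian, refer to them.
We always set
\[
q_0=\omega_0=0,\qquad q_{N+1}=\omega_{N+1}=1,
\]
and call $[q_i,q_{i+1}]$ the $i$th \emph{cell}, for $0\le i\le N$.

For any network, let
\[
r=f_\phi-g,\qquad R(t)=\int_0^1(t-x)_+\,r(x)\,dx\quad(t\in\R),\qquad\lambda=R(1).
\]
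Differentiating $\Loss$ in $c$, $s_j$, and $q_j$ shows that $\phi$ is critical if and only if
\begin{equation}\label{Crit}
\int_0^1r\,dx=0,\qquad R(q_j)=\lambda\omega_j,\qquad s_jR'(q_j)=0\qquad\text{whenever }w_j\ne0 .
\end{equation}
In that case, $R=0$ on $(-\infty,0]$ and $R=\lambda$ on $[1,\infty)$.
We call a critical point \emph{free} if $\lambda=0$.
For instance, a critical standard network is free.
The following lemma reduces the classification to free and regular critical points.

\begin{lemma}\label{LemRed}
Let $\phi$ be a critical point.
If it is free, then $f_\phi$ is the best affine approximation of $g$ on each of its maximal affine pieces.
Otherwise, there is a regular critical point with the same realization, which is a local minimum if $\phi$ is one.
\end{lemma}

\begin{proof}
If $\lambda=0$, then $R=R'=0$ at $0$, at $1$, and at all kinks. Hence $r=R''$ is orthogonal to the affine functions on each piece.

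Let $\lambda\ne0$.
By \eqref{Crit}, a neuron with $q_j\le0$ has level $0$ and a neuron with $q_j\ge1$ has level $1$. Both vanish on $[0,1]$.
Moreover, neurons with the same breakpoint have the same level.
Merge these, discard the groups that contribute zero, and absorb the neurons with $w_j=0$ into $c$.
The result is regular and satisfies \eqref{Crit}.
Each of its small perturbations is realized near $\phi$ by changing $c$ and by scaling and translating whole groups.
\end{proof}

\begin{definition}
An index $j\in\{0,\dots,N+1\}$ is a valley of the word $\omega$ if $\omega_j<\omega_i$ for all $i\in\{0,\dots,N+1\}$ with $|i-j|=1$.
A marked word is a pair $(\omega,M)$, where $M$ is a nonempty set of valleys.
Its weight is the number of cells adjacent to $M$, so that $0$ and $N+1$ count once and the other elements of $M$ count twice.
A regular network has type $(\omega,M)$ if its word is $\omega$ and $M=\{j\colon r(q_j)>0\}$.
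\end{definition}

\subsection{Statement of the classification}

\begin{definition}
The target $g$ is tame if $g''$ has no zero and $\min|g'|>\gamma\max|g'|$.
\end{definition}

Replacing $g$ by $-g$ or by $g(1-\cdot)$ amounts to a linear change of parameters.
We may therefore assume that a tame target satisfies $\kappa>0$ and $g'(0)>\gamma g'(1)$.

\begin{theorem}\label{ThmTame}
Let $\kappa>0$ and $g'(0)>\gamma g'(1)$.
There are $\eps,\eps_1>0$ such that the following hold, with all constants depending only on $g$ and $\gamma$.
\begin{enumerate}[\rm(I)]
\item For every marked word of length $N$ and weight $k+1\le\eps_1N$, there is a regular critical point $\phi_{\omega,M}$ of that type. It is nondegenerate, has index $k$, and satisfies
\[
\Loss(\phi_{\omega,M})=\Lambda(N-k)\Big(1+O\Big(\frac{(k+1)^2}{N^2}\Big)\Big).
\]
Different marked words give different realizations.
\item Every regular critical point of index $k$ with loss at most $\eps(k+1)^{-4}$ is one of the points $\phi_{\omega,M}$.
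\item All free critical points with $n$ kinks and loss at most $\eps$ have the same realization. Their loss is $\Lambda(n+1)(1+O(n^{-2}))$.
\item Every local minimum, of any width, with $n$ kinks and loss at most $\eps$ has loss $\Lambda(n)(1+O(1/n))$.
For large $N$, the number of regular local minima of width $N$ with loss at most $\eps$ is exactly $2^{N-1}$ if $\gamma=0$ and exactly $2^N$ if $\gamma>0$.
\end{enumerate}
\end{theorem}

For steep targets with nearly constant second derivative, all thresholds can be dropped.

\begin{theorem}\label{ThmAll}
There is $\eps_0>0$, depending only on $\gamma$, such that the following hold whenever $\|g''-1\|_{C^4}\le\eps_0$ and $g'(0)-\gamma g'(1)\ge1/\eps_0$.
\begin{enumerate}[\rm(I)]
\item For every $N\ge1$, the type is a bijection from the regular critical points of width $N$ onto the marked words of length $N$.
These points are nondegenerate, have pairwise different realizations, and have index equal to the weight minus one.
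Their number is of order $(1+2\cos\frac{2\pi}7)^N$.
\item For every $n\ge0$, exactly one function with $n$ kinks is realized by free critical points. Its standard network is a local minimum.
\item If $\gamma=0$, then the local minima of width $N$ realize exactly $2^N+N$ different functions on $[0,1]$.
\end{enumerate}
\end{theorem}

Multiplying the target by a positive constant only rescales $(v,c)$ and the loss.
Hence Theorem~\ref{ThmAll} applies to $x+\eps x^2$ for small $\eps>0$, and to all targets in a neighborhood of it.

\begin{theorem}\label{ThmWild}
Consider one of the following two situations.
\begin{enumerate}[\rm(a)]
\item $\kappa$ changes sign, and $J_1,\dots,J_B$ are, from left to right, the maximal intervals on which $g$ is convex or concave.
\item $\kappa>0$, $g'(0)<\gamma g'(1)$, and $\gamma g'(0)<g'(1)$. Here $B=2$, $J_1=[0,x_*]$, and $J_2=[x_*,1]$, where $(1+\gamma)g'(x_*)=\gamma(g'(0)+g'(1))$.
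\end{enumerate}
There are $n_0,\eps_2>0$ with the following property.
Let $n_1,\dots,n_B\ge n_0$ be integers with sum $n$.
In case {\rm(b)} with $\gamma>0$, assume also $|n_1/n-Y(J_1)/Y|\le\eps_2$.
Then there is a local minimum $\phi$ with exactly $n$ kinks, of width $n+1$ in case {\rm(a)} and of width $n$ in case {\rm(b)}, such that
\begin{equation}\label{Alloc}
\Loss(\phi)=(1+o(1))\sum_{\beta=1}^B\frac{Y(J_\beta)^5}{720\,n_\beta^4}\qquad\text{as }\min_\beta n_\beta\to\infty .
\end{equation}
\end{theorem}

When the allocation is unrestricted, we can fix a large $n_1$ and let the other $n_\beta$ grow. This gives local minima of every large width whose loss does not tend to zero.
For ReLU, this already happens for $g(x)=(x-\frac12)^2$, with every neuron creating its own kink.

We call $g$ \emph{generic} if all zeros of $\kappa$ are simple and lie in $(0,1)$, and if $g'(0)\ne\gamma g'(1)$ and $g'(1)\ne\gamma g'(0)$.
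These targets form an open dense subset of $C^\infty([0,1])$.

\begin{corollary}\label{CorDich}
Let $g$ be generic.
Let $\mathcal R\subseteq[0,\infty]$ be the set of limits of $\Loss(\phi)/\Lambda(n)$ along sequences of local minima $\phi$, of arbitrary widths, whose loss tends to zero, where $n$ is the number of kinks of $f_\phi$.
Then $\mathcal R=\{1\}$ if and only if $g$ is tame.
If $g$ is not tame and $\gamma=0$, or if $\kappa$ changes sign, then $\mathcal R=[1,\infty]$.
\end{corollary}

\subsection{Ingredients for the proofs}

We first drop the continuity of the realization. The loss then becomes an explicit function $F$ of the breakpoints.
At a low-lying critical point of $F$, each cell has one of two very different lengths, and the short cells determine the index.
A deformation to a solvable model shows that each choice of short cells occurs exactly once, and continuity selects the marked words.
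A separate argument, based on the instability of concave kinks, shows that no other critical points have small loss and index.

We will repeatedly use some classical facts.
Suppose that $\kappa$ has no zero on $[x_0,x_1]$, and put $\ell=x_1-x_0$.
If $U''''=-\kappa$ and $U=U'=0$ at both endpoints, then the Hermite remainder formula gives
\begin{equation}\label{Hermite}
U(x)=-\tfrac1{24}\kappa(\xi)(x-x_0)^2(x_1-x)^2
\end{equation}
for some $\xi=\xi(x)\in[x_0,x_1]$.
The residual $r^0$ of the best affine approximation of $g$ on this interval equals $U''$, and $\int(r^0)^2=-\int U\kappa$.
Thus, for suitable points $\xi,\xi_0,\xi_1$ of the interval,
\begin{equation}\label{Affine}
\int_{x_0}^{x_1}(r^0)^2=\frac{\kappa(\xi)^2\ell^5}{720},\qquad
r^0(x_i)=-\frac{\kappa(\xi_i)\ell^2}{12},\qquad
|(r^0)'|\le\ell\max|\kappa| .
\end{equation}

\section{Critical points for tame target functions}\label{SecTame}

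\subsection{A relaxation of the loss function}

Fix a word $\omega$ of length $N$. Put $e_i=\omega_{i+1}-\omega_i$ and $\ell_i=q_{i+1}-q_i$, and note that $\sum_ie_i=1$.
Let $V$ be the space of tuples $p=(p_0,\dots,p_N)$ of affine functions whose slopes satisfy $\sum_ie_ip_i'=0$.
Summation by parts turns this condition into $p_N'=\sum_j\omega_js_j$, where $s_j=p_j'-p_{j-1}'$.
Hence the regular networks with word $\omega$ correspond exactly to the pairs $(p,q)$ with $p\in V$ whose pieces join continuously, with a kink at each $q_j$.

For arbitrary $p\in V$, let $\tilde\Loss(p,q)=\sum_i\int_{q_i}^{q_{i+1}}(p_i-g)^2$.
Denote by $a_i$, $r_i^0$, and $E_i$ the slope, the residual, and the squared error of the best affine approximation on the $i$th cell. Set
\[
E=\sum_iE_i,\quad D=\sum_ie_ia_i,\quad W=\sum_i\frac{e_i^2}{\ell_i^3},\quad
\lambda=\frac{D}{12W},\quad P=\frac{D^2}{12W}=\lambda D .
\]
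By the Lagrange multiplier rule, $\tilde\Loss(\cdot,q)$ has a unique minimizer $p(q)$ on $V$. Its residual on the $i$th cell and its loss are
\begin{equation}\label{Res}
r(x)=r_i^0(x)-\frac{12\lambda e_i}{\ell_i^3}\Big(x-\frac{q_i+q_{i+1}}2\Big),\qquad F(q)=E+P .
\end{equation}
This residual has mean zero on every cell and satisfies $-\int_0^1xr=\lambda$, so the two meanings of $\lambda$ agree.
Since $p(q)$ is a minimizer,
\begin{equation}\label{Envelope}
\partial F/\partial q_j=r(q_j-)^2-r(q_j+)^2 .
\end{equation}
The same formula holds for $E$ with the residuals $r_i^0$.
For a tuple $\varphi$ of affine functions, write $[\varphi]_j=\varphi_j(q_j)-\varphi_{j-1}(q_j)$.

\begin{lemma}\label{LemRelax}
A regular network $(p,q)$ is critical if and only if $p=p(q)$.
In that case, $q$ is a critical point of $F$, and the Hessian of $\Loss$ is equivalent to the restriction to $V$ of
\[
Q(\varphi)=\sum_i\int_{q_i}^{q_{i+1}}\varphi_i^2\,dx+\sum_{j=1}^N\frac{r(q_j)}{s_j}[\varphi]_j^2 .
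\]
If, moreover, $r(q_j)s_j<0$ for all $j$, then the Hessians of $\Loss$ and $F$ have the same index and nullity.
\end{lemma}

\begin{proof}
A variation $(\dot c,\dot s,\dot q)$ changes $p$ by some $\varphi\in V$ with $[\varphi]_j=-s_j\dot q_j$.
The map $(\dot c,\dot s,\dot q)\mapsto\varphi$ is injective, and hence bijective because $\dim V=2N+1$.
The first variation of $\Loss$ is $2\int r\varphi$. This proves the first claim, and \eqref{Envelope} then shows that $q$ is critical for $F$.

Thus $(p,q)$ is a critical point of $\tilde\Loss$.
Half of its second derivative in a direction $(\varphi,\dot q)\in V\times\R^N$ equals
\[
\int_0^1\varphi^2-\sum_jr(q_j)\big(2\dot q_j[\varphi]_j+s_j\dot q_j^2\big)
=Q(\varphi)-\sum_jr(q_j)s_j\Big(\dot q_j+\frac{[\varphi]_j}{s_j}\Big)^2 .
\]
The last sum vanishes for variations within networks, which identifies the Hessian of $\Loss$.
If all $r(q_j)s_j$ are negative, the Hessian of $\tilde\Loss$ has the index and nullity of $Q|_V$.
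It also has those of the Hessian of $F$, which is the Schur complement of its positive definite $p$-block.
\end{proof}

\subsection{Instability of concave kinks}

Suppose that $g$ is convex and that a continuous piecewise affine function has a residual with mean zero on every cell.
On each cell, $r$ is concave, so it lies above its chord and below its tangents.
Averaging these inequalities gives $r(q_j)+r(q_{j+1})\le0$, as well as $r'(q_j+)\ge-2r(q_j)/\ell_j$ and $r'(q_j-)\le2r(q_j)/\ell_{j-1}$. Hence
\begin{equation}\label{Jump}
s_j\ge-2r(q_j)\Sigma_j,\qquad\text{where }\Sigma_j=\ell_{j-1}^{-1}+\ell_j^{-1}.
\end{equation}
In particular, $r(q_j)<0$ implies $s_j>0$.

\begin{lemma}\label{LemConcave}
If $g$ is convex, then a regular critical point of index $k$ has at most $k+1$ concave kinks.
\end{lemma}

\begin{proof}
If $s_j<0$, then \eqref{Jump} gives $r(q_j)>0$ and $r(q_j)/s_j\le-1/(2\Sigma_j)$.
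In particular, two concave kinks are never adjacent.
Let $\varphi^j$ be affine on the two cells at $q_j$, vanish outside $(q_{j-1},q_{j+1})$, and have the one-sided values $1/\ell_{j-1}$ at $q_j-$ and $-1/\ell_j$ at $q_j+$.
Its only jump is at $q_j$, so
\[
Q(\varphi^j)\le\Sigma_j/3-\Sigma_j/2<0 .
\]
For different concave kinks, these functions are $Q$-orthogonal.
Thus $Q$ is negative definite on their span, and intersecting with $V$ lowers the dimension by at most one.
\end{proof}

\subsection{Derivatives of the relaxed loss function}

\begin{setting}\label{Set}
Let $K\ge1$ satisfy $\kappa\ge1/K$ and $\|\kappa\|_{C^4}\le K$, and put
\[
\delta=\|\kappa'\|_{C^3},\qquad d=g'(1)-\omega^+\big(g'(1)-g'(0)\big)=\frac{g'(0)-\gamma g'(1)}{1-\gamma}.
\]
Constants implicit in $O(\cdot)$ and $\asymp$ depend only on $K$ and $\gamma$.
\end{setting}

We use the coordinates $y_j=Y([0,q_j])$ and $z_i=y_{i+1}-y_i$. Thus $z_i\asymp\ell_i$ and $\sum_iz_i=Y$.

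\begin{lemma}\label{LemCoeff}
There are smooth functions $\Phi,\chi_i,\Psi_i$ of $(y_i,y_{i+1})$ such that
\begin{equation}\label{Coeff}
E=\sum_i\Big(\frac{z_i^5}{720}+z_i^7\Phi\Big),\qquad D=d+\sum_iz_i\chi_i,\qquad W=\sum_i\Psi_iz_i^{-3}.
\end{equation}
They satisfy $\|\Phi\|_{C^2}=O(\delta)$ and $0\le\chi_i=O(1)$. We have $\Psi_i\equiv0$ if $e_i=0$, and $\Psi_i\asymp1$ otherwise.
The first and second derivatives of $\chi_i$ and $\Psi_i$ are $O(\delta)$.
\end{lemma}

\begin{proof}
Write $\kappa_i(t)=\kappa(q_i+t\ell_i)$.
Then $z_i/\ell_i=\int_0^1\kappa_i^{2/5}$, and we take $\Psi_i=e_i^2(z_i/\ell_i)^3$.

From $a_i=\int_0^16t(1-t)g'(q_i+t\ell_i)\,dt$ we obtain
\[
g'(q_{i+1})-a_i=\ell_i\int_0^1(3t^2-2t^3)\kappa_i\,dt,\qquad
a_i-g'(q_i)=\ell_i\int_0^1(1-3t^2+2t^3)\kappa_i\,dt .
\]
Telescoping gives the formula for $D$ with
\begin{equation}\label{Chi}
z_i\chi_i=(\omega^+-\omega_{i+1})\big(g'(q_{i+1})-a_i\big)+(\omega^+-\omega_i)\big(a_i-g'(q_i)\big)\ge0 .
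\end{equation}

By Taylor's formula, $E_i/\ell_i^5=\iint G(s,t)\kappa_i(s)\kappa_i(t)\,ds\,dt$. Here $G(s,t)$ is the inner product in $L^2(0,1)$ of the components of $(\cdot-s)_+$ and $(\cdot-t)_+$ orthogonal to the affine functions.
As $G(s,t)=G(1-s,1-t)$, the quotient $E_i/z_i^5$ extends to a smooth symmetric function on $[0,Y]^2$.
By \eqref{Affine}, it equals $1/720$ on the diagonal. By symmetry, its gradient vanishes there.
Taylor's formula in $y_{i+1}$ now defines $\Phi$ as an average of its second derivatives.

Finally, every term in a derivative of order $1$ to $4$ of $E_i/z_i^5$, $\chi_i$, or $\Psi_i$ contains a derivative of $\kappa$ as a factor. This gives the bounds.
\end{proof}

For $\theta\in[0,1]$, let $F_\theta=E+D^2/(12W)$ be defined by \eqref{Coeff} with the coefficients
\[
\theta\Phi,\qquad\theta\chi_i,\qquad\theta\Psi_i+(1-\theta)\mathbf 1_{\{e_i\ne0\}} .
\]
These satisfy the bounds of Lemma~\ref{LemCoeff}, and $F_1=F$.
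Lemmas~\ref{LemDer} and~\ref{LemFine} use only those bounds, so they hold for $F_\theta$ uniformly in $\theta$. We suppress $\theta$ in the notation. Put
\[
X_i=\frac{z_i^4}{144},\qquad\hat X_i=\frac{36\lambda^2\Psi_i}{z_i^4},\qquad
\nu=\max_i(X_i+\hat X_i),\qquad h=\max_iz_i .
\]
Then
\begin{equation}\label{Prod}
X_i\hat X_i=\tfrac14\lambda^2\Psi_i,\qquad 3P=\sum_i\hat X_iz_i\le Y\nu .
\end{equation}
If $d\ge1/K$, then $D\asymp d$ and $\lambda>0$, and we also put
\[
\tau=\sqrt{\lambda/\nu},\qquad\eta=\tau+\delta h+\delta\sqrt{P/\nu}.
\]
Since $P/\nu=\tau^2D$, it follows from \eqref{Prod} that
\begin{equation}\label{Auto}
\tau=O(d^{-1/2}),\qquad\eta=O(\delta+d^{-1/2}).
\end{equation}
Dots denote derivatives with respect to $z$ in a direction $\zeta$ with $\sum_i\zeta_i=0$.
We write $|\zeta|=\sum_i|\zeta_i|$ and $\|\zeta\|^2=\sum_i\zeta_i^2/z_i$, so that $|\zeta|^2\le Y\|\zeta\|^2$.

\begin{lemma}\label{LemDer}
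We have $\dot D=O(|\zeta|)$ and
\begin{equation}\label{First}
\dot F=\sum_i(X_i+\hat X_i)\zeta_i+2\lambda\dot D+O\big(\delta(h^6+P)|\zeta|\big).
\end{equation}
If $d\ge1/K$, then
\begin{equation}\label{Second}
\ddot F=4\sum_i(X_i-\hat X_i)\frac{\zeta_i^2}{z_i}+\frac2P\Big(\sum_i\hat X_i\zeta_i\Big)^2+O\big(\eta\nu\|\zeta\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Each $y_j$ is linear in $z$, and $|\dot y_j|\le|\zeta|$.
Hence the first two derivatives of $\sum_iz_i^7\Phi$ are $O(\delta h^6|\zeta|)$ and $O(\delta h^6\|\zeta\|^2)$, and those of $D$ are $O(|\zeta|)$ and $O(|\zeta|^2)$.

Let $u_i=\zeta_i/z_i$, and let $\langle\cdot\rangle$ be the average with weights $\pi_i=\Psi_iz_i^{-3}/W$. Note that $3P\pi_i=\hat X_iz_i$. We have
\[
\dot W/W=-3\langle u\rangle+O(\delta|\zeta|),\qquad
\ddot W/W=12\langle u^2\rangle+O\big(\delta|\zeta|\langle|u|\rangle+\delta|\zeta|^2\big).
\]
Now \eqref{First} follows from $\dot P=2\lambda\dot D-P\dot W/W$.
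Differentiating again yields
\[
\ddot P=18P\langle u\rangle^2-12P\langle u^2\rangle
+O\Big(\big(\delta+D^{-1}\big)P\big(|\zeta|\langle|u|\rangle+|\zeta|^2\big)\Big).
\]
The two main terms are the terms containing $\hat X_i$ in \eqref{Second}.
By the Cauchy--Schwarz inequality and \eqref{Prod}, we have $3P\langle|u|\rangle=\sum_i\hat X_i|\zeta_i|\le\sqrt{3P\nu}\,\|\zeta\|$ and $P=O(\sqrt{P\nu})$.
It remains to note that $\delta h^6=O(\eta\nu)$ and
\[
(\delta+D^{-1})\sqrt{P\nu}=\nu\big(\delta\sqrt{P/\nu}+\tau D^{-1/2}\big)=O(\eta\nu).\qedhere
\]
\end{proof}

\subsection{Critical points of the relaxed loss function}

For the rest of Section~\ref{SecTame}, assume $d\ge1/K$.
At a critical point of $F$, we apply \eqref{First} to the directions that transfer length between two cells and obtain
\begin{equation}\label{Balance}
X_i+\hat X_i=\nu\big(1+O(\tau^2+\delta h^2+\delta P/\nu)\big)=\nu(1+O(\eta))\qquad\text{for all }i .
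\end{equation}
We call $z$ \emph{fine} if $\eta\le\eta_0$, where $\eta_0>0$ is a sufficiently small constant depending on $K$ and $\gamma$.
The $i$th cell is \emph{short} if $\hat X_i>X_i$, and \emph{long} otherwise.
Let $T$ be the set of short cells, and put
\[
m=\#T,\qquad\bar m=N+1-m,\qquad Z=\sum_{i\in T}z_i .
\]

\begin{lemma}\label{LemFine}
At a fine critical point of $F$, the set $T$ is nonempty and $e_i\ne0$ for $i\in T$.
Long cells have $z_i\asymp\nu^{1/4}$, short cells have $z_i\asymp\tau\nu^{1/4}$, and
\begin{equation}\label{Scales}
\nu^{-1/4}\asymp\bar m+m\tau,\qquad Z\asymp d\tau^2,\qquad m\asymp d\tau(\bar m+m\tau).
\end{equation}
The Hessian of $F$ is nondegenerate and has index $m-1$.
\end{lemma}

\begin{proof}
By \eqref{Prod} and \eqref{Balance}, the larger of $X_i$ and $\hat X_i$ is $\nu(1+O(\eta))$, and the smaller is $\asymp\Psi_i\tau^4\nu$.
A short cell has $\Psi_i\ne0$.
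This gives the lengths of the cells and the first relation in \eqref{Scales}.
The long cells contribute $O(\tau^4\nu)=O(\tau^2P)$ to the sum in \eqref{Prod}.
Hence $T\neq\emptyset$ and $3P=\nu Z(1+O(\eta))$.
This gives the second relation, and the third follows from $Z\asymp m\tau\nu^{1/4}$.

Since $\sum_T|\zeta_i|\le\sqrt Z\|\zeta\|$ and $\tau=O(\sqrt Z)$, we have
$\sum_i\hat X_i\zeta_i=\nu\sum_T\zeta_i+O(\eta\nu\sqrt Z\|\zeta\|)$.
Thus \eqref{Second} becomes
\[
\frac{\ddot F}{\nu}=4\sum_{i\notin T}\frac{\zeta_i^2}{z_i}-4\sum_{i\in T}\frac{\zeta_i^2}{z_i}
+\frac6Z\Big(\sum_{i\in T}\zeta_i\Big)^2+O(\eta\|\zeta\|^2).
\]
The directions supported on $T$ form a space of dimension $m-1$, on which the main part equals $-4\|\zeta\|^2$.
The directions that are proportional to $z$ on $T$ form a space of dimension $\bar m$, on which it is at least $2\|\zeta\|^2$.
These dimensions add up to $N$.
\end{proof}

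\begin{lemma}\label{LemExist}
There is $\eps_1>0$, depending on $K$ and $\gamma$, with the following property.
Let $T$ be a set of $m\ge1$ indices with $e_i\ne0$, and assume
\[
\text{\rm(A)}\quad d\le K\text{ and }m\le\eps_1N,\qquad\text{or}\qquad\text{\rm(B)}\quad\delta+1/d\le\eps_1 .
\]
Then $F$ has exactly one fine critical point whose set of short cells is $T$.
Under {\rm(B)}, every point is fine.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of pairs $(\theta,z)$ such that $z$ is a fine critical point of $F_\theta$ with set of short cells $T$.
Under (A), the relations \eqref{Scales} give
\begin{equation}\label{Apriori}
\tau=O(m/N),\qquad h=O(1/N),\qquad P/\nu=O(m^2/N^2)
\end{equation}
on $\mathcal C$.
Under (B), we can use \eqref{Auto} at every point.
In both cases, $\eta\le\eta_0/2$ on $\mathcal C$ if $\eps_1$ is small.

By \eqref{Scales}, all $z_i$ are bounded below on $\mathcal C$ in terms of $N$ and $d$. Moreover, $\hat X_i/X_i$ stays away from $1$.
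Hence $\mathcal C$ is compact.
By nondegeneracy and the implicit function theorem, it is locally a graph over $\theta$.
The number of points of $\mathcal C$ above $\theta$ is therefore constant, and it suffices to count them for $\theta=0$.

For $\theta=0$, we have $D=d$ and $\Psi_i\in\{0,1\}$, and $z$ is critical if and only if $X_i+\hat X_i=\nu$ for all $i$.
If $\Psi_i=1$, then $X_i$ solves $X(\nu-X)=\lambda^2/4$.
Denote the smaller root by $\nu t^4$ with $t>0$, and put $H=(144\nu)^{1/4}$.
Then $\lambda=2\nu t^2(1-t^4)^{1/2}$, so $t\le\tau\le2t$.
The $m_0$ cells with $e_i=0$ have $z_i=H$, the $m_1=\bar m-m_0$ other long cells have $z_i=H(1-t^4)^{1/4}$, and the short cells have $z_i=Ht$.
Such lengths form a critical point exactly if $\sum_iz_i=Y$ and $12\lambda W=d$.
The first equation determines $H$, and the second becomes $\Gamma(t)=0$, where
\[
\Gamma(t)=\frac{6d}Y\,t\big(m_0+m_1(1-t^4)^{1/4}+mt\big)-m(1-t^4)^{1/2}-m_1t^3(1-t^4)^{-1/4}.
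\]
We have $\Gamma(0)=-m$ and, since $\eta_0$ is small, $\Gamma'(t)\ge3d(\bar m+mt)/Y$ on $[0,\eta_0]$.
For small $\eps_1$, there is thus exactly one zero in $(0,\eta_0]$.
Under (A), this zero is $O(m/N)$ and $H=O(1/N)$, so the corresponding point is fine.
Under (B), it is fine by \eqref{Auto}.
\end{proof}

The same arguments apply to $E$ in place of $F$, with $\lambda=P=\hat X_i=0$ and $\eta=\delta h$.

\begin{lemma}\label{LemFree}
After decreasing $\eps_1$, suppose that $N\ge1/\eps_1$ or $\delta\le\eps_1$.
Then $E$ has exactly one critical point with $\delta h\le\eta_0$.
There, $E=\Lambda(N+1)(1+O((N+1)^{-2}))$, and the best affine approximations on the cells form a continuous function with $N$ kinks whose standard network is a local minimum.
\end{lemma}

\begin{proof}
At such a point, \eqref{Balance} gives $z_i=\frac{Y}{N+1}(1+O(\delta h^2))$.
This yields the value of $E$, as well as $\delta h\le\eta_0/2$.
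By \eqref{Second} without the middle term, the Hessian is positive definite.
The deformation argument therefore applies, and for $\theta=0$ the only critical point has equal $z_i$.

By \eqref{Affine} and \eqref{Envelope}, the one-sided residuals at $q_j$ are negative and have equal squares, so they agree.
By \eqref{Jump}, each $q_j$ is a kink.
Finally, the loss of a nearby network is at least the value of $E$ at its kinks.
\end{proof}

\subsection{Return to networks}

\begin{lemma}\label{LemWords}
Let $q$ be a fine critical point of $F$.
Then $p(q)$ is continuous if and only if $T$ is the set of cells adjacent to a set $M$ of valleys.
In that case, $(p(q),q)$ is a nondegenerate regular critical point of type $(\omega,M)$ and index $m-1$.
\end{lemma}

\begin{proof}
We compare the two terms of the residual \eqref{Res}, using \eqref{Affine}.
On a long cell, $\lambda/\ell_i^4\asymp\tau^2$ is small, so $r$ is negative at both ends.
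On a short cell, $\lambda/\ell_i^4\asymp\tau^{-2}$ is large. There $r'$ has no zero, and $r$ is positive at the end with the lower level and negative at the other end.

Let $M$ be the set of lower ends of short cells.
By \eqref{Envelope}, $p(q)$ is continuous if and only if the one-sided values of $r$ have the same sign at every breakpoint.
This happens exactly if, for each $j\in M$, all cells adjacent to $j$ are short and have $j$ as their lower end.
That is the stated condition.

Suppose it holds, and let $1\le j\le N$.
If $j\in M$, then $r'(q_j-)>0>r'(q_j+)$, so $s_j<0<r(q_j)$.
If $j\notin M$, then $r(q_j)<0<s_j$ by \eqref{Jump}.
Lemmas~\ref{LemRelax} and~\ref{LemFine} now give the claim.
\end{proof}

The last ingredient shows that small loss and index force a critical point to be fine.

\begin{lemma}\label{LemEnter}
Let $d\le K$.
A regular critical point $\phi$ of index $k$ satisfies $\eta=O\big((k+1)\Loss(\phi)^{1/4}\big)$.
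\end{lemma}

\begin{proof}
By \eqref{Affine} and \eqref{Prod}, $\Loss(\phi)=F\asymp\sum_iz_i(X_i+\hat X_i)$.
Since $\lambda\asymp P$, \eqref{First} gives $\nu=X_i+\hat X_i+O(h^6+P)$ for all $i$.
Averaging with weights $z_i/Y$ shows that $\nu=O(\Loss(\phi))$.

The bounds $X_i,\hat X_i\le\nu$ imply that $\ell_i=O(\nu^{1/4})$ for all $i$, and that $\tau\nu^{1/4}=O(\ell_i)$ if $e_i\ne0$.
As $\tau=O(1)$, we conclude from \eqref{Affine} and \eqref{Res} that
\[
\sup|r'|=O(\nu^{1/4}/\tau).
\]
On the other hand, $f=f_\phi$ satisfies
\[
f'(1)-\omega^+\big(f'(1)-f'(0)\big)=\sum_j(\omega_j-\omega^+)s_j\le(\omega^+-\omega^-)\sum_{j\colon s_j<0}|s_j| .
\]
The left-hand side is $d+O(\sup|r'|)$.
On the right, $|s_j|\le2\sup|r'|$, and there are at most $k+1$ terms by Lemma~\ref{LemConcave}.
Hence $d=O((k+1)\nu^{1/4}/\tau)$, that is, $\tau=O((k+1)\nu^{1/4})$.
Since $\eta=O(\tau+\nu^{1/4})$, the claim follows.
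\end{proof}

\subsection{Completion of the proofs of Theorems \ref{ThmTame} and \ref{ThmAll}}

\begin{proof}[Proof of Theorem~\ref{ThmTame}]
Choose $K$ in Setting~\ref{Set} so that also $1/K\le d\le K$.

(I) Let $T$ be the set of cells adjacent to $M$, so that $m=k+1$ and $\bar m=N-k$.
Lemmas~\ref{LemExist} and~\ref{LemWords} provide $\phi_{\omega,M}$ and its index.
By \eqref{Balance} and \eqref{Apriori}, the $z_i$ of the long cells agree up to a factor $1+O(m^2/N^2)$. Also $Z=O(m^2/N^2)$ by \eqref{Scales}.
Hence the long cells have $z_i=\frac{Y}{N-k}(1+O(m^2/N^2))$.
The short cells, the terms $z_i^7\Phi$, and $P$ together contribute $O(\nu m^2/N^2)$ to $F$, and $\nu\asymp N^{-4}$.
This proves the formula for the loss.
The realization determines $M$, and it determines $\omega_j=R(q_j)/\lambda$ because $\lambda>0$.

(II) Take $\eps$ smaller than the loss of every affine function, so that $N\ge1$.
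By Lemma~\ref{LemEnter}, $\eta=O(\eps^{1/4})$.
For small $\eps$, the point is therefore fine, and \eqref{Scales} gives $m=O(\tau N)\le\eps_1N$.
The claim follows from Lemma~\ref{LemWords} and the uniqueness in Lemma~\ref{LemExist}.

(III) By Lemma~\ref{LemRed} and \eqref{Envelope}, the kinks form a critical point of $E$ with $E\le\eps$.
By \eqref{Affine}, $h=O(\eps^{1/5})$, and $n+1\ge Y/h$.
Thus Lemma~\ref{LemFree} applies for small $\eps$.

(IV) The first statement follows from Lemma~\ref{LemRed} and (I)--(III), since a regular local minimum has index $0$.
Conversely, a nondegenerate critical point of index $0$ is a local minimum. It remains to count the marked words of weight one.
The choice $M=\{0\}$ is possible exactly if $\omega_1=\omega^+$.
The choice $M=\{N+1\}$ is possible exactly if $\omega_N>1$, that is, if $\gamma>0$ and $\omega_N=\omega^+$.
Each possible choice contributes $2^{N-1}$ marked words.
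\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmAll}]
Take $K=2$, and take $\eps_0$ so small that (B) holds and $\delta Y\le\eta_0$.
Then every point is fine, and Lemmas~\ref{LemRelax}, \ref{LemExist}, and~\ref{LemWords} give the bijection and the index in (I).
The realizations are distinct as before.

Apart from the rules at the two ends, a marked word is a sequence of the letters $\omega^+$, $\omega^-$, and marked $\omega^-$ whose admissible neighbors are given by the primitive matrix
\[
\begin{pmatrix}1&1&1\\1&1&0\\1&0&0\end{pmatrix}.
\]
Its characteristic polynomial is $x^3-2x^2-x+1$, with largest root $1+2\cos\frac{2\pi}7>2$.
The Perron--Frobenius theorem gives the count, since only $2^N$ words carry no mark.

Item (II) follows from Lemmas~\ref{LemRed} and~\ref{LemFree}.

For (III), note that regular critical points have $\lambda=D/(12W)>0$. Hence a free critical point of width $N$ has at most $N-1$ kinks.
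By Lemma~\ref{LemRed}, a local minimum of width $N$ thus realizes one of $N$ free functions, or the best constant, or the realization of one of the $2^{n-1}$ regular local minima of width $n$ for some $1\le n\le N$.
These are $N+2^N$ different functions.
All of them occur, because adding ReLU neurons with $w_j=0>b_j$ preserves local minimality.
\end{proof}

\section{Local minima for target functions that are not tame}\label{SecWild}

\subsection{Inflection points and extrema}

We minimize the loss over a class of functions with prescribed shape and then show that the minimizer uses all the kinks it is allowed.

\begin{proof}[Proof of Theorem~\ref{ThmWild} in case {\rm(a)}, and in case {\rm(b)} with $\gamma=0$]
In case (a), let $\sigma_\beta$ be the sign of $\kappa$ on $J_\beta$.
Let $\mathcal S$ consist of the continuous piecewise affine functions whose sequence of signs of kinks is a subsequence of the sequence with $n_1$ entries $\sigma_1$, followed by $n_2$ entries $\sigma_2$, and so on.
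In case (b), $x_*$ is the minimizer of $g$. Here, let $\mathcal S$ consist of the continuous convex piecewise affine functions with at most $n_1$ pieces of negative slope and at most $n_2$ pieces of positive slope.

Put $k=\min_\beta n_\beta$.
It suffices to argue along sequences of allocations with $k\to\infty$ and $k/n_\beta\to\mu_\beta\in[0,1]$.
Let $A=\frac1{720}\sum_\beta\mu_\beta^4Y(J_\beta)^5$, which is positive.

\emph{Step 1: The infimum of the loss on $\mathcal S$ is at most $(A+o(1))k^{-4}$.}
Given $\eps>0$, choose a smooth function $\varrho>0$ with
\[
\mu_\beta\int_{J_\beta}\varrho<1\quad\text{for all }\beta,\qquad\frac1{720}\int_0^1\kappa^2\varrho^{-4}\le A+\eps .
\]
To obtain it, approximate $|\kappa|^{2/5}/(\mu_\beta Y(J_\beta))$ on $J_\beta$ if $\mu_\beta>0$, and take $\varrho$ large on $J_\beta$ otherwise.
Choose also a smooth function $u$ that vanishes near the zeros of $\kappa$ and the endpoints of the $J_\beta$, and satisfies $\int(\kappa\varrho^{-2}/12-u)^2\le\eps$.

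Divide $[0,1]$ into $\lceil k\int\varrho\rceil$ intervals of equal $\varrho$-mass, and add the endpoints of the $J_\beta$ as nodes.
Let $f$ be the piecewise affine interpolant of $g-k^{-2}u$.
For large $k$, the second derivative of $g-k^{-2}u$ has the sign of $\kappa$, and in case (b) its first derivative has the sign of $g'$.
Moreover, $J_\beta$ contains $k\int_{J_\beta}\varrho+O(1)\le n_\beta$ nodes.
Hence $f\in\mathcal S$.
Between consecutive nodes $x_0$ and $x_1$, we have
\[
f-g=\tfrac12\kappa\,(x-x_0)(x_1-x)-k^{-2}u+o(k^{-2}).
\]
On $[0,1]$, the function $t(1-t)/2$ has mean $1/12$ and variance $1/720$. Therefore
\[
k^4\int_0^1(f-g)^2\to\frac1{720}\int_0^1\kappa^2\varrho^{-4}+\int_0^1\Big(\frac{\kappa}{12\varrho^2}-u\Big)^2\le A+2\eps .
\]

\emph{Step 2: The infimum is attained.}
Take a minimizing sequence whose kinks are constant in number and sign and converge.
Away from the limits of the kinks, a subsequence converges locally uniformly, together with its slopes, to a piecewise affine function $f$.
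By Fatou's lemma, the loss of $f$ is at most the infimum.
In case (b), convexity makes the convergence locally uniform on $(0,1)$, and $f\in\mathcal S$.

In case (a), each kink at which $f$ is continuous is a limit of kinks of the same sign.
If $f$ jumps upwards at $t\in(0,1)$, then the slopes of the approximating functions near $t$ are unbounded above. The kinks tending to $t$ thus include a convex one followed by a concave one.
The analogous statement holds for downward jumps.
Hence, replacing all jumps by short ramps gives an element of $\mathcal S$.

Let $r_-\neq r_+$ be the one-sided residuals at a jump, say with $|r_-|\le|r_+|$, and put the ramp on $[t,t+\eps]$.
This changes the loss by
\[
\eps\big(\tfrac13(r_-^2+r_-r_++r_+^2)-r_+^2\big)+o(\eps)<0 .
\]
So a jump would contradict the definition of the infimum, and $f\in\mathcal S$.

\emph{Step 3: The minimizer $f$ has loss $(A+o(1))k^{-4}$.}
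By Step 1, $f\to g$ in $L^2$.
On any interval, the convex, concave, increasing, and decreasing functions each form a closed subset of $L^2$.
Hence, in any fixed interval on which $\kappa\ne0$, the function $f$ eventually has a kink with the sign of $\kappa$.
Likewise, in any fixed interval on which $g'\ne0$, it eventually has a slope with the sign of $g'$.

Let $J$ be a compact interval in the interior of $J_\beta$.
In case (a), $f$ eventually has a kink of sign $\sigma_\alpha$ in every $J_\alpha$, and kinks of sign $\sigma_\beta$ in $J_\beta$ on both sides of $J$.
So its sign sequence has exactly $B$ runs, and all kinks in $J$ belong to the $\beta$th run.
In case (b), convexity shows that eventually $f'$ has the sign of $g'$ on a neighborhood of $J$.
In both cases, $J$ contains at most $n_\beta$ kinks.

Let $J'$ be obtained from $J$ by removing small neighborhoods of the zeros of $\kappa$.
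The kinks cut $J'$ into at most $n_\beta+O(1)$ intervals $I$, whose lengths tend to zero by \eqref{Affine}.
By \eqref{Affine} and H\"older's inequality,
\begin{equation}\label{Lower}
\int_{J'}(f-g)^2\ge(1-o(1))\sum_I\frac{Y(I)^5}{720}\ge(1-o(1))\frac{Y(J')^5}{720\,n_\beta^4}.
\end{equation}
Letting $J'$ exhaust $J_\beta$ and summing over $\beta$ proves \eqref{Alloc}.

\emph{Step 4: The minimizer is realized by a local minimum.}
In case (a), all networks near the standard network of $f$ realize elements of $\mathcal S$. So the standard network is a local minimum.

In case (b), $f$ has slopes of both signs. We claim that it also has a flat piece.
Otherwise, its standard network would again be a local minimum, and hence free.
By Lemma~\ref{LemRed} and \eqref{Affine}, we would have $f<g$ at the point where $f$ is minimal.
For small $\eps>0$, the function $\max\{f,\min f+\eps\}\in\mathcal S$ would then have smaller loss, which is impossible.

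Thus $f$ is realized by a regular network with neurons $s_j(q_j-x)_+$ to the left of the flat piece and neurons $s_j(x-q_j)_+$ to its right, where all $s_j>0$.
Nearby networks have the same form and realize elements of $\mathcal S$. So this network is a local minimum.

\emph{Step 5: The minimizer has $n$ kinks.}
Otherwise, one of the bounds $n_\beta$ in the definition of $\mathcal S$ is not attained.
Fix a compact interval $J$ in the interior of $J_\beta$ on which $\kappa$ has a constant sign $\sigma\in\{-1,1\}$.
For large $k$, it contains two consecutive kinks $x_0<x_1$, and their neurons have the same level $\omega$.
By \eqref{Crit}, the function $U=R-\lambda\omega$ has double zeros at $x_0$ and $x_1$, and $U''''=-\kappa$ in between.
So $\sigma U(t)<0$ for $t\in(x_0,x_1)$ by \eqref{Hermite}.
For small $\eps>0$, the function $f+\eps\sigma\psi_{t,\omega}$ belongs to $\mathcal S$. Its loss differs from that of $f$ by $2\eps\sigma U(t)+O(\eps^2)<0$, which is a contradiction.
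\end{proof}

\subsection{Convex target functions for leaky ReLU}

The remaining case includes monotone targets, and we treat it with the relaxed loss.

\begin{proof}[Proof of Theorem~\ref{ThmWild} in case {\rm(b)} with $\gamma>0$]
Let $N=n$, and take the word consisting of $n_1$ letters $\omega^-$ followed by $n_2$ letters $\omega^+$.
Then $e_i\ne0$ only for $i\in\{0,n_1,N\}$.
Put $\Delta=\omega^+-\omega^-$ and $h_0=Y/(N+1)$.
By \eqref{Chi},
\begin{equation}\label{Dblock}
D=d+\Delta\big(g'(q_{n_1})-g'(q_1)\big)+\sum_{i\in\{0,n_1,N\}}z_i\chi_i .
\end{equation}
The definition of $x_*$ is equivalent to $d+\Delta(g'(x_*)-g'(0))=0$.
On the compact set where $h_0/2\le z_i\le2h_0$ for all $i$, we therefore have
\[
D=\Delta\big(g'(q_{n_1})-g'(x_*)\big)+O(h_0),\qquad P\asymp D^2h_0^3 .
\]

Let $z$ minimize $F$ on this set, and let $A_N$ be the sum in \eqref{Alloc}.
For small $\eps_2$ and large $N$, the partition with $q_{n_1}=x_*$ and equal $z_i$ on each side belongs to the set. It has $P=O(h_0^5)$.
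Hence $F(z)\le(1+o(1))A_N$.
In particular, $P=O(h_0^4)$ at $z$, which forces $q_{n_1}\to x_*$.
H\"older's inequality then gives $E\ge(1-o(1))A_N$. Consequently,
\[
F(z)=(1+o(1))A_N,\qquad P=o(h_0^4).
\]

We show that $z$ is an interior point.
The function $\mu\mapsto Y(J_1)^5\mu^{-4}+Y(J_2)^5(1-\mu)^{-4}$ has its minimum $Y^5$ at $\mu=Y(J_1)/Y$.
Hence $\sum_i(z_i/h_0)^5\le(N+1)(1+O(\eps_2^2))$ for large $N$.
By uniform convexity of $t^5$ on $[\frac12,2]$, this implies $\sum_i(z_i/h_0-1)^2=O(\eps_2^2N)$.
So there are indices $0<i<n_1<j<N$ with $z_i,z_j=h_0(1+O(\eps_2))$.

Transfer length from cell $j$ to cell $i$.
In this direction, $\dot F=0$ by minimality, and $\dot D=\Delta\kappa(q_{n_1})^{3/5}+O(h_0)$ by \eqref{Dblock}.
Since $\hat X_i=\hat X_j=0$, formula \eqref{First} yields $\lambda=O(\eps_2h_0^4)$.

Next, transfer length from cell $i$ to any other cell $l$.
By \eqref{First},
\[
\dot F=(z_l^4-h_0^4)/144+O(\eps_2h_0^4).
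\]
For small $\eps_2$, this is negative if $z_l=h_0/2$ and positive if $z_l=2h_0$. Both contradict minimality.

Thus $z$ is a local minimum of $F$.
Since $\lambda=O(\eps_2h_0^4)$, the residual \eqref{Res} is negative at both ends of every cell.
By \eqref{Envelope} and \eqref{Jump}, $(p(q),q)$ is a regular network.
Its loss is $F(z)$, and $\Loss\ge F$ for all regular networks with this word. So it is a local minimum.
\end{proof}

\subsection{Proof of the dichotomy}

\begin{proof}[Proof of Corollary~\ref{CorDich}]
The argument for \eqref{Lower}, applied on all of $[0,1]$, shows that $\mathcal R\subseteq[1,\infty]$.
If $g$ is tame, then $\mathcal R=\{1\}$ by Theorem~\ref{ThmTame}.

If $g$ is generic and not tame, then $g$ or $-g$ is in one of the two situations of Theorem~\ref{ThmWild}.
Allocations with $n_\beta/n\to\mu_\beta>0$ give the limit
\[
Y^{-5}\sum_\beta Y(J_\beta)^5\mu_\beta^{-4}.
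\]
This equals $1$ for $\mu_\beta=Y(J_\beta)/Y$ and is larger for every other probability vector $\mu$. Hence $\mathcal R\ne\{1\}$.
If $\gamma=0$ or $\kappa$ changes sign, then all such vectors are admissible, and the limits fill $[1,\infty)$.
Allocations with $\min_\beta n_\beta\to\infty$ and $n_1/n\to0$ give the limit $\infty$.
\end{proof}

\end{document}
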